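# A Staircase in the Sample Size of Range Partition with a Few Ranges per Machine

Claude

*Autonomous unpublished manuscript*

**Abstract–** A standard way to spread an ordered dataset over $m$ identical machines is to draw a uniform random sample and cut the key domain into $m$ ranges. About $m\log m/\epsilon^2$ samples keep every load below $1+\epsilon$ times the average. We ask how far this sample size can be reduced by cutting $\kappa m$ ranges, for a constant $\kappa\ge1$, and assigning them to machines once their sizes are known. A machine may receive non-adjacent ranges. For $\kappa<2$, we prove that no rule for choosing the boundaries saves more than a constant factor. For non-integer $\kappa>2$, we prove that the optimal sample size is $\Theta(m\log m+m^{3-2\lfloor\kappa\rfloor}/\epsilon^2)$. At $\epsilon=1/m$, for example, $1.99m$ ranges need order $m^3\log m$ samples, while $2.01m$ ranges need only order $m\log m$. The bounds hold for large $m$, failure probability between $1/m$ and $1/2$, and worst-case integer keys whose frequencies are at most a small constant times $\epsilon/m$. Integer ratios $\kappa\ge2$ remain open.

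## 1. INTRODUCTION

A distributed sort finishes when its most loaded machine does, so the key ranges given to the machines should hold nearly equal numbers of items. The boundaries are usually estimated from a sample. Vojnović, Xu and Zhou [14] analyzed this method for the Cosmos platform. For $n$ items and $m$ machines, they showed that order $m\epsilon^{-2}\log(mn/\delta)$ uniform samples keep all loads below $(1+\epsilon)n/m$ with probability $1-\delta$. Keys may repeat, provided that their frequencies stay a constant factor below $\epsilon/m$.

Their implementation has a feature that their analysis does not use. Each site partitions its data locally before any of it is moved, and the offsets of the pieces are passed on as metadata. The exact size of each range can therefore be known before it is decided which machine reads it. With $m$ ranges and $m$ identical machines this knowledge is useless. With more ranges, one that came out too large can be combined with one that came out too small.

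Cutting extra ranges is known as overpartitioning [11]. The best guarantee that we know for a single round of sampling uses $\Theta(m/\epsilon)$ ranges and $O(m\log m+m/\epsilon)$ samples [1]. Every extra range costs a boundary and a file fragment at every site, so we would like to use only a few per machine. This leads to our question:

> *Q) How many samples are necessary and sufficient for a prescribed load balance, if the number of ranges may exceed the number of machines by a constant factor $\kappa$?*

One might expect a smooth trade-off. Instead, the sample size keeps the same order between consecutive integer values of $\kappa$, and its accuracy-dependent term drops by a factor of about $m^2$ at each integer.

### 1.1 Summary of Our Results

The following statements are for fixed $\kappa$, large $m$, failure probability in $[1/m,1/2]$, and key frequencies at most a small constant times $\epsilon/m$.

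1) **Necessary Sample Size:** Every scheme with at most $\kappa m$ ranges needs $\Omega(m\log m+m^{3-2\lfloor\kappa\rfloor}/\epsilon^2)$ samples on some dataset of integer keys. For $\kappa<2$ it needs $\Omega(m\log m/\epsilon^2)$. The boundaries may be arbitrary functions of the sampled values.

2) **Grouping Scheme:** For non-integer $\kappa>2$, we construct a scheme that matches the lower bound up to a constant factor. For a fixed integer $j\ge1$ and fixed $\gamma>0$, it reaches $\epsilon=m^{-j}$ with $O(m\log m)$ samples and $(j+1+\gamma)m$ ranges. The guarantee of [1] uses order $m^{j+1}$ of both.

3) **Role of Adjacency:** Unlike [1], our scheme gives a machine non-adjacent ranges. This is unavoidable: if each machine must receive consecutive ranges, then $\Omega(m/\epsilon^2)$ samples are needed for every constant $\kappa$.

### 1.2 Outline of the Paper

Section 2 defines the model and Section 3 gives the lower bounds. Section 4 presents the grouping scheme, the main theorem, and an extension to sites of unequal sizes. Section 5 discusses related work and Section 6 concludes. The proofs are in the Appendix.

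## 2. RANGE PARTITION WITH LATE ASSIGNMENT

### 2.1 Schemes and Approximation Guarantee

The input is a multiset $\Omega$ of $n$ integer keys, stored at $k$ sites. No key accounts for more than a fraction $\phi$ of the items. We study all schemes of the following form.

> **Sampling Scheme with Late Assignment**
>
> Parameters: $t:=$ number of samples, $M:=$ number of ranges
>
> 1. SAMPLE: The coordinator receives $t$ independent uniform samples from $\Omega$.
> 2. PARTITION: It chooses boundaries $s_1\le\dots\le s_{M-1}$ by any rule, which may be randomized and may depend on $n$. Range $i$ is $(s_{i-1},s_i]$, where $s_0=-\infty$ and $s_M=\infty$.
> 3. ASSIGN: It learns the number $Q_i$ of items in each range and assigns every range, whole, to one of $m$ machines.

The outcome is *$\epsilon$-accurate* if no machine receives more than $(1+\epsilon)n/m$ items. Throughout, $0<\epsilon\le1$. Equal keys stay together, and sorting each range gives a globally sorted file stored in $M$ pieces.

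We write $t^*(m,M,\epsilon,\delta,\phi)$ for the least $t$ at which some scheme is $\epsilon$-accurate with probability at least $1-\delta$ on every such input.

A condition $\phi=O(\epsilon/m)$ is needed in general. If there are $jm+1$ keys, each of frequency $\phi$, then some machine receives $j+1$ of them, which is a load of $(1+(m-1)\phi)n/m$.

### 2.2 What is Counted?

We count samples and ranges. Step 3 uses $M$ counts from each site, which is the same order of traffic as sending the boundaries to the sites. In the architecture of [14, Section 4.5], these counts could travel with the offsets. We let the coordinator choose the best assignment and do not bound the time needed to find it. Our constants are large and we have not tried to optimize them.

## 3. NECESSARY SAMPLE SIZE

THEOREM 1. *Fix $\kappa\ge1$ and let $c=\lfloor\kappa\rfloor$. Let $m$ be sufficiently large, $M\le\kappa m$ and $\phi>0$. Suppose that a scheme is $\epsilon$-accurate with probability at least $1/2$ on every input. Then, with constants depending only on $\kappa$:*

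*(a) $t=\Omega(m\log m+m^{3-2c}/\epsilon^2)$.*

*(b) If $\kappa<2$, then $t=\Omega(m\log m/\epsilon^2)$.*

*(c) If each machine must receive consecutive ranges, then $t=\Omega(m/\epsilon^2)$.*

The proof is in Appendix A. The hard inputs have distinct keys, which may be very large integers.

The reason for (a) is as follows. A constant fraction of the machines receive at most $c$ ranges, and most of these must be full up to a relative error $O(\epsilon)$. Sampling leaves a relative noise of order $\sqrt{m/t}$ in the load of any fixed set of ranges of about the right size. Such a set is thus usable with probability $O(\epsilon\sqrt{t/m})$. There are $O(m^c)$ candidate sets, and $\Omega(m)$ of them must be usable.

## 4. GROUPING-BASED RANGE PARTITION

### 4.1 Why is Counting not Enough?

The argument above suggests cutting about $cm$ ranges and grouping them $c$ at a time. There are two obstacles. First, the groups must be disjoint and cover almost all ranges, although at the optimal sample size a typical range belongs to only a constant number of usable groups. We handle this with a hypergraph matching.

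Second, the unmatched ranges must be packed to the same precision, with only a constant number of extra ranges per affected machine on average. For this we cut, in advance, pools of small ranges whose sizes are deliberately random. Subsets of these pools can fill the remaining deficits very precisely.

### 4.2 Grouping Approach

We specify the boundaries by positive integer *quotas* $r_1,\dots,r_M$. The coordinator uses $r_1+\dots+r_M-1$ samples, and $s_i$ is the $(r_1+\dots+r_i)$-th smallest of them.

> **Grouping Scheme**
>
> Parameters: an integer $c\ge2$, $a=\Theta(\log m+m^{2-2c}/\epsilon^2)$, $B=\Theta(\sqrt{a\log m})$, and $m'=\lfloor\beta m\rfloor$ for a small constant $\beta$
>
> 1. PARTITION: Cut $cm-(c-1)m'$ *main* ranges of quota $a$, then $m'$ *base* ranges of quota $(c-1)a-B$, and then $O(m')$ small *fillers* of total quota about $m'B$.
> 2. GROUP: Give each of $m-m'$ machines $c$ main ranges whose total is almost exactly the average load.
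> 3. FILL: Give each remaining machine one unused main range and one base range, and complete its load with fillers.

Appendix B.1 gives the exact parameters.

### 4.3 Sufficient Sample Size for Grouping Scheme

THEOREM 2. *Fix an integer $c\ge2$ and $0<\gamma<1$. There is $\phi_0>0$ such that the following holds for all sufficiently large $m$, all $0<\epsilon\le1$ and all $\phi\le\phi_0\epsilon/m$. The grouping scheme uses at most $(c+\gamma)m$ ranges and*
$$O\left(m\log m+m^{3-2c}/\epsilon^2\right)$$
*samples, and it is $\epsilon$-accurate with probability $1-O(m^{-3/2})$. All constants depend only on $c$ and $\gamma$.*

The proof is in Appendix B. Combining the upper and lower bounds gives our main theorem.

THEOREM 3. *Fix $\kappa\ge1$ with $\kappa\notin\{2,3,4,\dots\}$. There is $\phi_0>0$ such that, for all sufficiently large $m$, $0<\epsilon\le1$, $1/m\le\delta\le1/2$ and $0<\phi\le\phi_0\epsilon/m$,*
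$$t^*(m,\lfloor\kappa m\rfloor,\epsilon,\delta,\phi)=
\begin{cases}
\Theta\left(m\log m/\epsilon^2\right), & \kappa<2,\\[2pt]
\Theta\left(m\log m+m^{3-2\lfloor\kappa\rfloor}/\epsilon^2\right), & \kappa>2.
\end{cases}$$
*All constants depend only on $\kappa$.*

The $1/\epsilon^2$ scaling, which [14] describes as folklore for sampling schemes, thus survives any constant amount of overpartitioning. Its coefficient, however, falls from $m\log m$ to $1/m$, then to $1/m^3$, and so on. At an integer $\kappa\ge2$, our bounds only place $t^*$ between the two adjacent steps.

### 4.4 How is the Sample Taken from Unequal Sites?

In the weighted sampling scheme of [14], each site $j$ reports its number of items $n_j$, and all sites send equally many local samples. Our bounds carry over when these are drawn with replacement.

COROLLARY 1. *Suppose that $n_j\le\rho n/k$ for every site, and let $t$ be the sample size in Theorem 2. Then that theorem holds with $O(\rho t+k\log(km))$ samples in total, taken equally from the sites in one round. Conversely, the bounds of Theorem 1 apply to the total number of such samples, even for sites of equal sizes.*

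## 5. RELATED WORK

Sample sizes of order $m/\epsilon^2$, up to a logarithm, are classical for sample sort [2] and for equi-height histograms [4]. The report [14] treats repeated keys, unequal target sizes and unequal sites. These works give each machine or bucket one range.

Overpartitioning is due to Li and Sevcik [11], who hand out ranges in decreasing order of size and, like us, allow a machine to hold non-adjacent ranges. Axtmann et al. [1] keep the ranges of a machine consecutive and obtain the guarantee quoted in Section 1. Harsh et al. [6] reduce the sample further by alternating several rounds of sampling and counting, whereas we use one round of each. Yang et al. [15] prove that one round needs $\Omega(m\log m)$ samples in a comparison model at constant accuracy. The first term of Theorem 1(a) is their bound, which we rederive in our model. To our knowledge, the other bounds in Theorem 1 and the matching construction are new.

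Counting candidate subsets is a standard argument in random number partitioning [10]. The sharp results in [3, 10] concern a fixed number of parts with many items each, while we have many parts with few items each. The use of Ramsey's theorem to remove dependence on key values goes back to Yao [16]. Completing an almost perfect matching with a reserved structure is the familiar combination of the nibble and absorption methods, surveyed in [9]. Our construction uses the edge-coloring theorem of Pippenger and Spencer [13], in the form given by Kahn [8], and Lueker's theorem on random subset sums [12].

## 6. CONCLUSION

Under the assumptions of Theorem 3, we determined the sample size of range partition with late assignment for every fixed ratio of ranges to machines other than $2,3,4,\dots$. Below two, extra ranges save only a constant factor. Above two, they make polynomially small imbalance possible with $O(m\log m)$ samples.

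The case of exactly $cm$ ranges is open, since it leaves no room for our fillers. It would also be useful to find a simple assignment rule with small constants, and to treat machines of different speeds.

## APPENDIX

## A. NECESSARY SAMPLE SIZE

Let $U_{(1)}\le\dots\le U_{(t)}$ be the order statistics of $t$ independent uniform variables on $[0,1]$, and put $U_{(0)}=0$ and $U_{(t+1)}=1$. For nonnegative integers $r_1,\dots,r_M$ with sum $t+1$, define the Dirichlet vector $D(\vec r)$ by
$$D_i=U_{(r_1+\dots+r_i)}-U_{(r_1+\dots+r_{i-1})}.$$

We use two standard facts. First, the spacings are exchangeable, so a sum of coordinates with total quota $j$ has the law of $U_{(j)}$, and
$$\mathbf P[U_{(j)}>x]=\mathbf P[\mathrm{Bin}(t,x)<j],\qquad 0<x<1. \tag{1}$$
Second, the coordinates are negatively associated [7], so $\mathbf P[\max_iD_i\le x]\le\prod_i\mathbf P[D_i\le x]$. Consequently,
$$\mathbf P[\max_iD_i\le x]\ge\tfrac12\quad\Longrightarrow\quad\sum_i\mathbf P[D_i>x]\le\ln2<1. \tag{2}$$

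### A.1 Reduction to Fixed Quotas

LEMMA 1. *Let $\mathcal S\subset\mathbb R^M$ be closed. Suppose that a scheme has $\mathbf P[\vec Q/n\in\mathcal S]\ge1/2$ on every sufficiently large set of distinct integer keys. Then $\mathbf P[D(\vec r)\in\mathcal S]\ge1/2$ for some $\vec r$.*

PROOF. Fix a large $n$. Given positive integers $z_0<x_1<z_1<\dots<x_t<z_t$, run the boundary rule on $x_1,\dots,x_t$, presented in random order, and let $v_i=|\{j:z_j\le s_i\}|$. The vector $\vec v$ takes values in a finite set. Divide its possible laws into finitely many classes of total variation diameter at most $1/n$, and color the $(2t+1)$-set by the class of its law. Ramsey's theorem gives an $n$-set $\Omega$ whose $(2t+1)$-subsets all have the same color. Let $P_n$ be a law in that class.

Now sample from $\Omega$. With probability $1-o(1)$ as $n\to\infty$, the samples are distinct and each of the $t+1$ gaps that they define contains a key. Condition on such a sample. Let $\vec v^{\,-}$ and $\vec v^{\,+}$ be obtained by taking each $z_j$ to be the smallest and the largest key of its gap, respectively.

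We have $v_i^-\ge v_i^+$, and the two laws are within $1/n$, so $\mathbf E[v_i^--v_i^+]\le(t+1)/n$. Hence $\vec v^{\,-}=\vec v^{\,+}$ with probability $1-o(1)$. In that event no boundary splits a gap. The number of keys at most $s_i$ is then within one of the rank of the $v_i^-$-th smallest sample, where indices $0$ and $t+1$ have ranks $0$ and $n$.

The conditional law of $\vec v^{\,-}$ is within $1/n$ of $P_n$ for every such sample. The sorted sample ranks, divided by $n$, converge in law to the $U_{(j)}$. Along a subsequence on which $P_n$ converges, $\vec Q/n$ therefore converges in law to a mixture of the vectors $D(\vec r)$. Since $\mathcal S$ is closed, the mixture gives it probability at least $1/2$, and so does one of its components. □

### A.2 Proof of Theorem 1

Let $x_2=(1+\epsilon)/m$. Let $\mathcal S$ be the set of vectors that have a permitted assignment with all loads at most $x_2$. This set is closed, and distinct keys have frequency at most $\phi$ when $n$ is large. Take $D=D(\vec r)$ from Lemma 1.

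**The term $m\log m$.** If $D\in\mathcal S$, all $t+1$ spacings are at most $2/m$. Thus $t+1\ge m/2$, and (2), applied to the individual spacings, gives $(t+1)(1-2/m)^t\le1$. Since $1-2/m\ge e^{-3/m}$ for $m\ge4$,
$$t\ge(m/3)\ln(m/2). \tag{3}$$

**Counting usable sets.** Let $\mathcal F$ be a family of subsets of $\{1,\dots,M\}$. Suppose that every permitted assignment gives at least $\mu m$ machines a set from $\mathcal F$, where $\mu>0$ depends only on $\kappa$. We may assume $\epsilon\le\mu/4$, since otherwise all three claims follow from (3). Put $x_1=x_2-2\epsilon/(\mu m)$, so that $x_1\ge1/(2m)$.

In a successful assignment the unused capacity totals $mx_2-1=\epsilon$. At most $\mu m/2$ machines therefore have load below $x_1$, and at least $\mu m/2$ distinct sets of $\mathcal F$ have load in $[x_1,x_2]$. Taking expectations,
$$\sum_{F\in\mathcal F}\mathbf P\Big[\sum_{i\in F}D_i\in[x_1,x_2]\Big]\ge\frac{\mu m}{4}. \tag{4}$$

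A set of total quota $0$ or $t+1$ contributes nothing. For any other total quota $j$, the load has density
$$t\,\mathbf P[\mathrm{Bin}(t-1,x)=j-1]=O\big(t/\sqrt{tx(1-x)}\big)=O(\sqrt{tm})$$
at every $x\in[x_1,x_2]$. Each term of (4) is thus $O(\epsilon\sqrt{t/m})$, which gives
$$t=\Omega\left(\frac{m^3}{|\mathcal F|^2\epsilon^2}\right). \tag{5}$$

For (a), let $\mathcal F$ consist of all sets of size at most $c$. At most $M/(c+1)$ machines receive more than $c$ ranges, so we may take $\mu=1-\kappa/(c+1)$. Since $|\mathcal F|=O(m^c)$, the claim follows from (3) and (5).

For (c), let $\mathcal F$ consist of all intervals of at most $2\kappa$ indices, including the empty one. We may take $\mu=1/2$, and $|\mathcal F|=O(m)$. The claim follows from (5).

**Part (b).** Here $c=1$, and (4) gives $\sum_i\mathbf P[D_i>x_1]\ge\mu m/4$. As $M\le2m$, at least $\mu m/8$ indices have $\mathbf P[D_i>x_1]\ge\mu/16$. By (2), one of them also has $\mathbf P[D_i>x_2]\le8/(\mu m)$.

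By (1), these two numbers are the probabilities of the same event under $\mathrm{Bin}(t,x_1)$ and $\mathrm{Bin}(t,x_2)$. Let $\mathrm{kl}$ denote the divergence between Bernoulli laws. Data processing and the inequality $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$ give
$$\frac{\mu}{16}\ln\frac{\mu m}{8}-\ln2\le t\,\mathrm{kl}(x_1,x_2)\le\frac{t(x_2-x_1)^2}{x_2(1-x_2)}\le\frac{8t\epsilon^2}{\mu^2m}.$$
This proves (b). □

## B. GROUPING SCHEME

### B.1 Parameters and Ideal Sizes

Let $K=2c+4$, and let $C_1$ and $C_2$ be the constants chosen in Lemmas 4 and 5. They depend only on $c$. Put
$$\omega=\min\Big\{2^{-21},\frac1{256C_1}\Big\},\qquad\beta=\frac{\gamma}{2(C_1+2/\omega)}.$$
Let $A$ be given by Lemma 3 with $\xi=\beta/(2c)$. We then choose $C_0$ large, $\phi_0$ small and $m$ large, in this order. Define
$$L=\ln m,\qquad a=\lceil C_0(L+m^{2-2c}/\epsilon^2)\rceil,\qquad B=\lceil32\sqrt{caL}\rceil,\qquad\eta=A\sqrt a\,m^{1-c},$$
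$$W=\lfloor\sqrt m\rfloor,\qquad J=\lceil C_2L\rceil,\qquad b=\lfloor\omega B\rfloor,\qquad b'=\lfloor B/(768J)\rfloor.$$
These choices ensure that $B\le a/2$, $b\ge16L$, $1\le b'\le b$ and $Bm^{-c}\le\eta=o(B)$, uniformly in $\epsilon$.

Number the machines of the FILL step $1,\dots,m'$. Divide an initial segment of them into consecutive blocks of $W$, leaving at least $W$ and fewer than $2W$ machines at the end. There are three kinds of fillers.

- Each block has a *shared pool* of $C_1W$ ranges, with quotas uniform on $\{1,\dots,b\}$.
- Each machine outside the blocks has a *private pool* of $3J$ ranges, with quotas uniform on $\{1,\dots,b'\}$.
- There are $\lfloor(m'B-P)/b\rfloor$ *bulk* ranges of quota $b$, where $P\le m'B/128$ is the expected total quota of all pools.

The random quotas are independent, and each pool occupies consecutive ranges. The number of ranges is at most
$$cm+m'(C_1+2/\omega)+6WJ\le(c+\gamma)m.$$
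Every quota is at most $ca$, so the number of samples is always $O(am)$, as claimed. The total quota $T$ satisfies $|\mathbf ET-cam|\le b$.

Let $F$ be the distribution function of $\Omega$. We may generate the samples as $F^{-1}(U)$ with $U$ uniform, and $0\le F(F^{-1}(U))-U\le\phi$. Uniform order statistics are normalized partial sums of independent exponential variables. Given the quotas, we thus obtain independent variables $G_i\sim\mathrm{Gamma}(r_i)$ with sum $S$ such that
$$|SQ_i/n-G_i|\le\zeta,\qquad\text{where }\zeta=\phi S. \tag{6}$$
The same bound holds for the total of any consecutive ranges.

We call $G_i$ the *ideal size* and $SQ_i/n$ the *actual size* of range $i$. Both kinds of sizes sum to $S$, so the average load is $\tau=S/m$. We will use the standard tail bound
$$\mathbf P[|\mathrm{Gamma}(r)-r|>x]\le2e^{-x^2/(4\bar r)},\qquad r\le\bar r,\ \ 0\le x\le\bar r. \tag{7}$$

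### B.2 A Matching Lemma

A hypergraph is *linear* if any two edges share at most one vertex. We use the following result [8, 13]; see also [9, Theorem 2.4].

*For every $q$ and $\xi>0$ and all sufficiently large $\Delta$, the edges of a linear $q$-uniform hypergraph of maximum degree at most $\Delta$ can be split into at most $(1+\xi)\Delta$ matchings.*

LEMMA 2. *For $q\ge2$ and $0<\xi<1$ there is $\Delta=\Delta(q,\xi)$ such that the following holds for fixed $C,\theta>0$ and large $N$. Let $X_1,\dots,X_N$ be i.i.d. real variables, let $I$ be an interval, and put $\bar w=\Delta/\binom{N-1}{q-1}$. Let $w:\mathbb R^q\to[0,1]$ be symmetric and vanish unless its arguments have their sum in $I$. Suppose that*

*(i) $\mathbf E\,w(x_1,X_2,\dots,X_q)\le\bar w$ for all $x_1$;*

*(ii) $\mathbf E\,w(x_1,\dots,x_{q-1},X_q)\le C\bar w$ for all $x_1,\dots,x_{q-1}$;*

*(iii) $\mathbf E\,w(X_1,\dots,X_q)\ge\theta\bar w$.*

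*Then, with probability $1-e^{-\Omega(N)}$, there are at least $(1-\xi)\theta N/q$ disjoint $q$-sets of the variables with sums in $I$.*

PROOF. Given the variables, form a hypergraph $H$ by including each $q$-set $e$ independently with probability $w(X_e)$. By (iii), $\mathbf E|H|\ge\theta\Delta N/q$.

Fix $e$, and condition on $X_e$ and on $e\in H$. By (ii), the expected number of other edges that meet $e$ in at least two vertices is $\sum_{j=2}^{q-1}O(N^{q-j}\bar w)=O(1/N)$.

For $v\in e$, let $Z_v$ count the edges that meet $e$ exactly in $v$. By (i), $\mathbf EZ_v\le\Delta$. Two candidate edges that share only $v$ appear independently. For $2\le j\le q-1$, there are $O(N^{2q-1-j})$ pairs of candidates sharing $j$ vertices. Each such pair appears with probability at most $C\bar w^2$, by (i) and (ii). These pairs contribute $O(1/N)$ to the variance, so $\mathrm{Var}\,Z_v\le\Delta+1$.

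Let $\xi'=\xi/10$. Delete every edge that meets another in at least two vertices or has some $Z_v>(1+\xi')\Delta$. By Chebyshev's inequality, the conditional probability that $e$ is deleted is at most
$$q(\Delta+1)/(\xi'\Delta)^2+O(1/N)\le\xi'$$
for large $\Delta$ and $N$. The remaining hypergraph is linear and has maximum degree at most $(1+2\xi')\Delta$. It therefore splits into at most $(1+\xi')(1+2\xi')\Delta$ matchings.

Let $\nu$ be the largest number of disjoint $q$-sets with sums in $I$. Taking the largest of these matchings shows that $\mathbf E\nu\ge(1-4\xi')\theta N/q$. Changing one $X_i$ changes $\nu$ by at most one, so McDiarmid's inequality completes the proof. □

### B.3 Grouping the Main Ranges

LEMMA 3. *For $c\ge2$ and $0<\xi<1$ there is $A$ such that the following holds for large $m$, $m\le N\le cm$ and $a\ge\ln m$. Take $N$ independent $\mathrm{Gamma}(a)$ variables. With probability $1-e^{-\Omega(m)}$, for every $\tau$ with $|\tau-ca|\le m^{-1/4}\sqrt a$, there are at least $(1-\xi)N/c$ disjoint $c$-sets with sums in $[\tau,\tau+A\sqrt a\,m^{1-c}]$.*

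PROOF. Standardize the variables as $Y_i=(G_i-a)/\sqrt a$. By Stirling's formula, their density converges to the standard normal density $g$ as $a\to\infty$, uniformly on compact sets.

Let $\psi(y)=\exp(-\frac{c-1}{2c}\|y\|^2)$. Let $Z$ be the Gaussian vector on the hyperplane $\sum_iy_i=0$ of $\mathbb R^c$ whose density is proportional to $\psi$. Each coordinate has variance $\frac c{c-1}(1-\frac1c)=1$, and hence has density $g$. Choose $R$ so that $\mathbf P[\max_i|Z_i|\le R-1]\ge1-\xi/8$.

Let $|u|\le2m^{-1/4}$, and let $h=\Theta(m^{1-c})$ be as fixed below. Define
$$w(y)=\exp\Big(\frac{\|y\|^2}{2c}-\frac{R^2}2\Big)$$
if $y\in[-R,R]^c$ and $\sum_iy_i\in[u,u+h]$, and $w(y)=0$ otherwise. Then $0\le w\le1$, and on its support
$$w(y)\prod_ig(y_i)=\lambda\psi(y),\qquad\lambda=e^{-R^2/2}(2\pi)^{-c/2}.$$

Write $\psi_0(y_1,\dots,y_{c-1})=\psi(y_1,\dots,y_{c-1},-\sum_{i<c}y_i)$ and $\Lambda=\lambda\int\psi_0$. On the support of $w$ we have $\psi=(1+o(1))\psi_0$ uniformly. Integrating first over $y_c$ gives, uniformly in $y_1$,
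$$\mathbf E\,w(y_1,Y_2,\dots,Y_c)\le(1+o(1))\frac{\lambda h}{g(y_1)}\int\psi_0\,dy_2\cdots dy_{c-1}=(1+o(1))\Lambda h.$$
The equality holds because $Z_1$ has density $g$. For $c=2$, the integral means $\psi_0(y_1)$. In the same way,
$$\mathbf E\,w(Y_1,\dots,Y_c)\ge(1-o(1))\Lambda h\,\mathbf P[\max_i|Z_i|\le R-1].$$
Also $\mathbf E\,w(y_1,\dots,y_{c-1},Y_c)\le h$, since the density of $Y_c$ is at most one on $[-R,R]$.

Apply Lemma 2 with $q=c$ and error $\xi/2$, choosing $h$ so that $(1+\xi/8)\Lambda h=\bar w$. Then $h=\Theta(m^{1-c})$, and the three conditions hold with $C=1/\Lambda$ and $\theta=1-\xi/2$. We obtain at least $(1-\xi)N/c$ disjoint sets with standardized sums in $[u,u+h]$.

Take a union bound over the polynomially many multiples $u$ of $h$ with $|u|\le2m^{-1/4}$. For a given $\tau$, use the first multiple that is at least $(\tau-ca)/\sqrt a$. The original sums then lie in $[\tau,\tau+2h\sqrt a]$. □

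### B.4 The Pools

We say that a pool *serves $j$ machines* if there is $z_0\in[0,B/8]$ with the following property. For any $j$ demands $z\in[z_0,z_0+3b]$, presented one at a time, we can choose disjoint subsets of the pool whose ideal sizes lie in the respective intervals $[z,z+\eta]$.

If a quota is uniform on $\{1,\dots,d\}$, the ideal size has density
$$\frac1d\sum_{j=0}^{d-1}e^{-x}\frac{x^j}{j!}=\frac1d\,\mathbf P[\mathrm{Poisson}(x)<d]\ge\frac1{2d},\qquad0\le x\le d/2, \tag{8}$$
by Markov's inequality.

LEMMA 4. *For a suitable $C_1$, a shared pool serves $W$ machines, using $K$ ranges for each, with probability $1-e^{-\Omega(\sqrt m)}$.*

PROOF. By (8), we can mark the ranges independently with probability $1/4$ so that the marked sizes are independent and uniform on $[0,b/2]$. With probability $1-e^{-\Omega(W)}$, at least $N=\lfloor C_1W/5\rfloor$ are marked. Take $N$ of them and scale their sizes to $[0,1]$.

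Since $K\ge8$, the sum of $K$ uniform variables has density at least some $\theta=\theta(K)\in(0,1]$ on $[1,7.5]$. Apply Lemma 2 with $q=K$, $\xi=1/2$ and $C=1$. Take $w$ to be the indicator that the sum lies in a given subinterval of $[1,7.5]$ of length $h=\bar w$. If $C_1=\lceil20K^2/\theta\rceil$, we obtain at least $\theta N/(2K)>KW$ disjoint $K$-sets with sums in that subinterval. A union bound gives this for all such subintervals on a grid of step $h$.

Set $z_0=b/2$, so that the scaled demands lie in $[1,7]$. Since $h=\Theta(m^{-c-3/2})$, we have $bh\le\eta$. For every demand $z$, there are thus more than $KW$ disjoint $K$-sets with ideal sizes in $[z,z+\eta]$. Earlier demands have removed fewer than $KW$ ranges, so one of these sets is intact. □

For private pools we use Lueker's theorem [12], as stated in [5, Theorem 1].

*There is an absolute constant $C$ such that the following holds for $0<\xi<1/3$ and $N\ge C\log(1/\xi)$. With probability at least $1-\xi$, every point of $[-1,1]$ is within $\xi$ of a subset sum of $N$ independent uniform variables on $[-1,1]$.*

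LEMMA 5. *For a suitable $C_2\ge6$, a private pool serves one machine with probability $1-O(m^{-2})$.*

PROOF. Arrange the first $2J$ ideal sizes in pairs $(X,X')$. By (8), a pair has density at least $1/(4b'^2)$ on the parallelogram
$$b'/8\le X'\le3b'/8,\qquad|X-X'|\le b'/8,$$
which has area $b'^2/16$. We can therefore mark the pairs independently with probability $1/64$ so that the marked differences $X-X'$ are independent and uniform on $[-b'/8,b'/8]$. Call one of the other $J$ ranges a *coin* if its ideal size lies in $[b'/8,b'/4]$. This has probability at least $1/16$.

Let $\eta_1=b'm^{-c}/8$, so that $2\eta_1\le\eta$. For large $C_2$, Chernoff bounds and Lueker's theorem give the following with probability $1-O(m^{-2})$. There are at least $J/128$ marked pairs and at least $J/32$ coins, and every point of $[-b'/8,b'/8]$ is within $\eta_1$ of a subset sum of the marked differences. The coins then total at least
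$$Jb'/256\ge B/393216\ge3b.$$

Let $z_0$ be the sum of $X'$ over the marked pairs, so that $z_0\le Jb'\le B/8$. Given a demand $z$, subtract coins from $z+\eta_1-z_0$ until the remainder is at most $b'/8$. The remainder is then at least $-b'/8$. Approximate it within $\eta_1$ by a subset of the marked differences. Take the subtracted coins, the range $X$ from each pair in this subset, and the range $X'$ from every other marked pair. Their ideal total lies in $[z,z+2\eta_1]$. □

### B.5 Proof of Theorem 2

The following events hold together with probability $1-O(m^{-3/2})$.

1. The ideal size of each main or base range is within $B/8$ of its quota. That of each filler is at most $2b$, and that of each private pool is at most $6Jb'$. This follows from (7).
2. We have $|\tau-ca|\le m^{-1/4}\sqrt a$. Indeed, with probability $1-O(m^{-2})$, Hoeffding's inequality gives $|T-cam|=O(b\sqrt{mL})$, and (7) gives $|S-T|=O(\sqrt{amL})$. Hence $|\tau-ca|=O(L\sqrt{a/m})$.
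3. The conclusion of Lemma 3 holds for the main ranges, and those of Lemmas 4 and 5 hold for all pools.

Assume these events. Since $\epsilon^2a\le4C_0L$, we have $\zeta=\phi m\tau\le2c\phi_0\epsilon a\le2c\phi_0\sqrt{C_0}\,B$. We choose $\phi_0$ so small that $\zeta\le\beta b/c$. By (6), every filler then has actual size at most $3b$, and every pool has actual size at most $B/64$ per machine that it serves. All loads below are actual sizes.

**The GROUP step.** There are $N=c(m-m')+m'$ main ranges, and $(1-\beta/(2c))N/c\ge m-m'$. Lemma 3 holds for all targets simultaneously, so it applies to the random target $\tau$. It gives $m-m'$ machines disjoint groups with loads in $[\tau-c\zeta,\tau+\eta+c\zeta]$.

Let $m'\tau'$ be the total actual size of all other ranges. Then
$$|\tau'-\tau|\le(2/\beta)(\eta+c\zeta). \tag{9}$$
Give each remaining machine one unused main range and one base range. Its load is at most $ca-3B/4+2\zeta$, whereas $\tau'\ge ca-2b-o(B)$. Its *deficit*, defined as $\tau'$ minus its current load, is therefore at least $B/2$.

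**The FILL step.** We keep a pile, which initially holds the bulk ranges, and process machines $i=1,\dots,m'-1$ in order. Let $z_0$ be the threshold of the pool of machine $i$. Define the machine's demand $z$ as its current deficit plus $(K+1)\zeta$ if the pool is shared, and as its current deficit minus $3J\zeta$ if the pool is private.

If initially $z<z_0$, add nothing. Otherwise, move ranges from the pile to the machine until $z\le z_0+3b$. Each move lowers $z$ by at most $3b$, so $z\ge z_0$ still holds. Then add a subset of the pool with ideal size in $[z,z+\eta]$. Once all machines of a pool have been processed, release its unused ranges to the pile.

A machine with a shared pool starts with $z\ge B/2>z_0$. By (6), it finishes with load in
$$[\tau'+\zeta,\ \tau'+\eta+(2K+1)\zeta].$$
A machine with a private pool finishes with load in
$$[\tau'-6J\zeta,\ \tau'+\eta].$$
This includes the case where nothing is added: the deficit $d$ then satisfies $d-3J\zeta<z_0\le d/2$, so $d<6J\zeta$.

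Suppose first that the pile never runs out. Give all remaining ranges to machine $m'$. Since the $m'$ loads sum to $m'\tau'$, its load is at most
$$\tau'-(m'-2W)\zeta+12WJ\zeta\le\tau',$$
where we used $WJ=o(m')$.

Suppose instead that the pile runs out while machine $i<m'$ still needs a range. Its demand is positive, so its load is at most $\tau'+(K+1)\zeta$, and we add no more to it. All unassigned ranges lie in unreleased pools. Because at least $W$ machines follow the last block, these pools serve at most $2(m'-i+1)\le4(m'-i)$ machines. Their total size is thus at most $(m'-i)B/16$. Deal their ranges to machines $i+1,\dots,m'$, moving to the next machine, if there is one, whenever the current one has received $B/16$. Each receives at most $B/16+3b\le B/2$, which fits within its deficit.

**Accuracy.** In both cases, (9) shows that every load is at most $\tau+C_3(\eta+\zeta)$, where $C_3$ depends only on $c$ and $\beta$. Since $\tau\ge a$,
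$$\eta/\tau\le Am^{1-c}/\sqrt a\le A\epsilon/\sqrt{C_0},\qquad\zeta/\tau=\phi m\le\phi_0\epsilon.$$
For $C_0$ large and $\phi_0$ small, every load is at most $(1+\epsilon)\tau$. An $\epsilon$-accurate assignment therefore exists. The best assignment can be determined from $Q_1,\dots,Q_M$ alone, so the coordinator does not need to know the ideal sizes. □

### B.6 Proofs of Theorem 3 and Corollary 1

The lower bounds in Theorem 3 follow from Theorem 1. For $\kappa>2$, the upper bound is Theorem 2 with $c=\lfloor\kappa\rfloor$ and $\gamma=\kappa-c$.

For $\kappa<2$, use the classical scheme with $m$ equal quotas $a=\lceil768\epsilon^{-2}\ln m\rceil$. By (7), all ideal sizes lie within $\epsilon a/8$ of $a$ with probability at least $1-2m^{-2}$. Then $G_i/S\le(1+\epsilon/2)/m$ for every $i$, and (6) gives $\epsilon$-accuracy when $\phi\le\epsilon/(2m)$. This proves Theorem 3. □

For Corollary 1, let each site send $s=\lceil6\rho t/k+\log_2(km^2)\rceil$ samples. The coordinator draws $t$ independent site labels with probabilities $n_j/n$, and for each label takes the next unused sample of that site. This produces $t$ independent uniform samples from $\Omega$, unless some site runs out. By a Chernoff bound, that has probability at most $k2^{-s}\le m^{-2}$.

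For the converse, give every site one copy of each key of a hard input from Theorem 1. Key frequencies and relative range sizes are unchanged, and all local samples together are independent uniform samples from that input. □
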